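# A Necessary and Sufficient Condition for the Robustness of Reweighted Principal Component Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiya and Eguchi proved Fisher consistency and found the influence function for principal component vectors in which each observation receives a weight $\psi(z)$ determined by its squared residual. We pass from infinitesimal to arbitrary contamination, and from the exact minimizer to the vector that iterative reweighting actually computes. At a unimodal elliptical distribution, the iteration on median-centered data converges geometrically from every start not orthogonal to the target, and it has the same influence function as the minimizer. At normal scale mixtures in dimension at least five, the randomly started iteration withstands arbitrary contamination of small mass if and only if $z\psi(z)$ is bounded. We also obtain the exact maximum bias of the minimizer, which is robust if and only if the loss is bounded. For the logarithmic loss, therefore, the iteration is robust although the minimizer is not.

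*AMS classifications:* 62H25, 62F35.

*Key words and phrases:* bounded variation; influence function; iterative reweighting; maximum bias; principal component analysis; qualitative robustness.

## 1. INTRODUCTION

One distant observation can turn the classical first principal component vector in any direction. Xu and Yuille [13] proposed to downweight observations that lie far from the fitted line, and Kamiya and Eguchi [8] placed this rule in a general class. For a non-decreasing concave function $\rho$ with derivative $\psi$, their functional $T_\rho(G)$ is the unit vector $g$ which, together with a location $\mu$, minimizes

$$
L_G(g,\mu)=E_G\,\rho\{z(g,x-\mu)\},\qquad z(g,x)=\tfrac12\{\|x\|^2-(g^Tx)^2\}. \tag{1}
$$

Let $\lambda_j,\gamma_j$ be the ordered eigenvalues and the eigenvectors of $\Sigma$. The main results of [8], Theorems 4.1 and 4.2 there, say that $T_\rho$ is Fisher consistent at $N_p(0,\Sigma)$ and has influence function

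$$
\mathrm{IF}(x)=\tilde\psi(x)\,a_1(x)\sum_{j=2}^p\frac{\lambda_j\,a_j(x)}{\lambda_j^*(\lambda_1-\lambda_j)}\,\gamma_j. \tag{2}
$$

Here $a_j(x)=\gamma_j^Tx$, $\tilde\psi(x)=\psi\{z(\gamma_1,x)\}/E\psi\{z(\gamma_1,x)\}$ and $\lambda_j^*=E(\tilde\psi a_j^2)$. That paper also treats elliptical distributions, and it draws from (2) the robustness condition

$$
\sup_{z\ge0}z^{1/2}\psi(z)<\infty. \tag{3}
$$

Two questions remain. First, (2) is unbounded in $a_1$ for every $\rho$, so (3) does not tell us what a fixed fraction of arbitrary outliers can do. Second, the estimate is computed by iterative reweighting, which need not find the minimizer of (1).

Later work gives partial answers. Boente, Salibián-Barrera and Tyler [2] proved a stochastic optimality property of principal subspaces without moment assumptions. Croux et al. [5] studied the influence function and breakdown of the trimmed version of (1). For reweighting with power losses, Lerman and Maunu [10] proved convergence to stationary points, and approximate recovery in special models with spherical outliers or outliers on a second line. The strongest global result known to us is that of Lerman, Li, Maunu and Zhang [9], who prove linear convergence from every start for a dynamically smoothed absolute-distance loss. In their main theorem the inliers lie exactly on a subspace and the outliers obey a deterministic bound. For exact minimizers, the earlier paper of Zamar [14] gives the maximum bias when a hyperplane is fitted.

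In this paper the model is full-dimensional, $\rho$ ranges over the whole class, and the outliers are unrestricted. Our main result, Theorem 5.1, says that for $p\ge5$ the randomly started iteration is robust exactly when

$$
K=\sup_{z\ge0}z\psi(z)<\infty. \tag{4}
$$

In particular, (3) is not sufficient. The decay (4) is familiar for weights based on the Mahalanobis distance (Maronna [11]), where it bounds the contribution of each observation. It has no such effect here, because a point on the current line has full weight however remote it is.

What (4) does bound is the total variation of that contribution as a function of the direction $g$. The contaminated iteration is then a small Lipschitz perturbation of the clean one outside a small set, and so cannot steer many starting vectors into traps. This use of Lusin-type estimates is in the spirit of the work of Crippa and De Lellis [4] on flows. To keep the iterates near $\gamma_1$ afterwards, we use the capture property of majorization algorithms (Jacobson and Fessler [7]).

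Section 2 defines the computed estimator, and Section 3 collects basic facts. Section 4 extends the two theorems of [8] to the computed estimator, and Section 5 contains the main theorem. In Section 6 we return to $T_\rho$ and determine its maximum bias. The longer proofs are in the Appendix.

## 2. THE COMPUTED ESTIMATOR

Let $\rho$ be continuous, non-decreasing and concave on $[0,\infty)$, with right derivative $\psi$, $\rho(0)=0$ and $\psi(0)=1$. No further smoothness is assumed. Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, with uniform probability measure $\omega$. For a distribution $G$ put

$$
S_G(g)=E_G[\psi\{z(g,x)\}xx^T],\qquad g\in\mathbb S.
$$

Let $\mu(G)$ be the coordinatewise median, and let $\bar G$ be the law of $x-\mu(G)$. Given $g_0\in\mathbb S$, we iterate as follows:

$$
g_{t+1}\text{ is a unit eigenvector for the largest eigenvalue of }S_{\bar G}(g_t),\qquad g_{t+1}^Tg_t\ge0. \tag{5}
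$$

Our assertions hold however ties are resolved. If the expectation diverges, which cannot happen for a sample, we put $g_{t+1}=g_t$.

This is the algorithm of [8] with the center held at a preliminary estimate, as in Section 8 of that paper, but with the median in place of the mean. We do not analyze the variant which updates the center at each step.

Three examples separate the cases that will arise.

(i) The loss of Xu and Yuille, $\min(z,\eta)$ and $(1-e^{-\beta z})/\beta$ are bounded. They satisfy (4), since $z\psi(z)\le\rho(z)$.

(ii) The loss $\log(1+z)$ is unbounded and satisfies (4).

(iii) The loss $2(\sqrt{1+z}-1)$ satisfies (3) but not (4).

The model $F$ is the law of $x=\Sigma^{1/2}y$, where $y$ has a density $f(\|y\|^2/2)$ with $f>0$, and $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$. Placing the center at zero loses no generality. In Sections 3–5, $f$ is non-increasing. We call $F$ a *normal scale mixture* if $y$ is a standard normal vector times an independent positive scalar. Normal, $t$ and Cauchy distributions are examples.

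We write $\theta(g)=\arccos|\gamma_1^Tg|$, $\mathbb S_+=\{g\in\mathbb S:\gamma_1^Tg>0\}$, and $d(G,F)=\sup_B|G(B)-F(B)|$. The angle between the lines through $g$ and $x$ is $\angle(g,x)$. Positive constants $c,C$ depend only on $F$ and $\rho$ unless otherwise indicated.

## 3. BASIC FACTS

In Sections 3 and 4 we assume that either $F$ has finite second moments, or $p\ge4$ and (4) holds.

Under this assumption, the functions $\psi\{z(g,x-\mu)\}\|x-\mu\|^2$ with $g\in\mathbb S$ and $\|\mu\|\le1$ are uniformly integrable. This is clear in the first case. In the second, they are bounded by $C/\sin^2\angle(g,x)$, which is integrable on the sphere, and $x/\|x\|$ has a bounded density. Since $\psi$ has only countably many jumps, the weighted moments of $F$ up to order two are continuous in $(g,\mu)$.

Fix $g$. Choose an orthonormal basis $e_1,\dots,e_{p-1}$ of $g^\perp$ which diagonalizes the compression of $\Sigma$, with eigenvalues $\nu_1\ge\dots\ge\nu_{p-1}$. By interlacing and by taking traces,

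$$
\lambda_l\ge\nu_l\ge\lambda_{l+1},\qquad 
\sum_l(\nu_l-\lambda_{l+1})=\lambda_1-g^T\Sigma g\ge(\lambda_1-\lambda_2)\sin^2\theta(g). \tag{6}
$$

Put $b_l=g^T\Sigma e_l/\nu_l$, $v_l=b_lg+e_l$ and $\sigma=1/(g^T\Sigma^{-1}g)$. Regression of $g^Tx$ on the $e_l^Tx$ gives

$$
x=\sigma^{1/2}y_0\,g+\sum_l\nu_l^{1/2}y_lv_l,\qquad z(g,x)=\tfrac12\sum_l\nu_ly_l^2, \tag{7}
$$

where $(y_0,\dots,y_{p-1})$ is distributed as $y$. Let

$$
w_l=E[\psi\{z(g,x)\}y_l^2],\qquad h_l=w_l/w_0,\qquad m_l=h_l\nu_l.
$$

By symmetry under sign changes,

$$
\Sigma=\sigma gg^T+\sum_l\nu_lv_lv_l^T,\qquad 
S_F(g)/w_0=\sigma gg^T+\sum_lm_lv_lv_l^T. \tag{8}
$$

As $\lambda_p\le\nu_l\le\lambda_1$, the $w_l$ are bounded away from zero and infinity, uniformly in $g$.

**Proposition 3.1.** *If $\nu_k\ge\nu_l$, then $h_k\le h_l$ and $m_k\ge m_l$. Moreover $h_l\le1$ for $l\ge1$, with strict inequality unless $\rho(z)\equiv z$.*

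*Proof.* Put $\nu_0=0$, and let $z'$ be $z$ with $y_k$ and $y_l$ exchanged. Then $z-z'=\frac12(\nu_k-\nu_l)(y_k^2-y_l^2)$, so

$$
2(w_k-w_l)=E[\{\psi(z)-\psi(z')\}(y_k^2-y_l^2)]\le0.
$$

If $\nu_k>\nu_l$ and $\psi$ is not constant, the integrand is negative on a nonempty open set. This proves the assertions about $h_l$.

The vector $r=(e_l^Tx)_l$ has a density $\varphi$ which is a non-increasing function of $\sum r_l^2/\nu_l$. If $r'$ is $r$ with $r_k$ and $r_l$ exchanged, then

$$
2(\nu_kw_k-\nu_lw_l)=\int\psi(\|r\|^2/2)(r_k^2-r_l^2)\{\varphi(r)-\varphi(r')\}\,dr\ge0.\qquad\square
$$

To avoid moment conditions, we work with the gain

$$
D(g,x)=\rho(\|x\|^2/2)-\rho\{z(g,x)\}\ge0,\qquad J_G(g)=E_GD(g,x).
$$

Concavity gives $J_F(g)\le\frac12g^TS_F(g)g<\infty$. Whenever $S_G(g)$ is finite, it also gives

$$
J_G(g')\ge J_G(g)+\tfrac12\{g'^TS_G(g)g'-g^TS_G(g)g\}. \tag{9}
$$

The next fact is a quantitative form of the optimality property in [2].

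**Proposition 3.2.** *We have $c\,\theta(g)^2\le J_F(\gamma_1)-J_F(g)\le C\,\theta(g)^2$.*

*Proof.* The upper bound is (9) applied at $\gamma_1$, which is an eigenvector of $S_F(\gamma_1)$. For the lower bound, condition first on $\|y\|$, so that all terms are bounded, and use (7):

$$
J_F(\gamma_1)-J_F(g)=E\Big[\rho\Big(\tfrac12\sum\nu_ly_l^2\Big)-\rho\Big(\tfrac12\sum\lambda_{l+1}y_l^2\Big)\Big]
\ge\tfrac12\sum w_l(\nu_l-\lambda_{l+1}).
$$

Now apply (6). $\square$

**Lemma 3.1.** *If $d(G,F)\le\varepsilon$ and $\varepsilon$ is small, then $\|\mu(G)\|\le C\varepsilon$ and $d(\bar G,F)\le C\varepsilon$.*

*Proof.* The function $P(s)=\Pr(0<y_1<s)$ is concave and strictly increasing, with $P(0)=0$. Each coordinate of $\mu=\mu(G)$ satisfies $P(|\mu_i|/\Sigma_{ii}^{1/2})\le\varepsilon$, which gives the first bound. Since $f$ is non-increasing, the distance between $F$ and its translate by $\mu$ is $2P(\|\Sigma^{-1/2}\mu\|/2)$. By concavity this is at most $C\varepsilon$. $\square$

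## 4. FISHER CONSISTENCY AND INFLUENCE FUNCTION

Define

$$
h=\inf_g h_1>0,\qquad q=\frac{1-h^2}{1-h^2\lambda_2/\lambda_1}<1.
$$

**Theorem 4.1.** *For $g\in\mathbb S_+$, the largest eigenvalue of $S_F(g)$ is simple, and (5) with $G=F$ defines a map $A:\mathbb S_+\to\mathbb S_+$. For every $g_0\in\mathbb S_+$ and $t\ge1$,*

$$
\tan\theta(g_t)\le q^{t-1}\tan\theta(g_0).
$$

Suppose, for instance, that $F$ is normal and $\psi$ is smooth with $-\psi'\le\beta\psi$, as for the rule of Xu and Yuille. Integration by parts, as in [8, Lemma 4.1], gives

$$
w_l=w_0+\nu_lE(\psi'y_l^2)\ge w_0-\beta\nu_lw_l.
$$

Thus $h\ge1/(1+\beta\lambda_1)$, and the rate bound depends on neither $p$ nor $\lambda_p$.

**Theorem 4.2.** *Let $g_0\in\mathbb S_+$, and let $\psi$ be continuous at $z(\gamma_1,x)$. Run (5) at $G=(1-\varepsilon)F+\varepsilon\delta_x$. Then, with $\mathrm{IF}$ given by (2) and expectations taken under $F$,*

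$$
\limsup_{t\to\infty}\|g_t-\gamma_1-\varepsilon\,\mathrm{IF}(x)\|=o(\varepsilon)\qquad(\varepsilon\to0).
$$

Both proofs are in the Appendix. The remainder in Theorem 4.2 is not uniform in $x$, and we turn next to uniform statements.

## 5. ROBUSTNESS AGAINST ARBITRARY CONTAMINATION

No fixed starting vector is safe, since outliers at $\pm Rg_0$ with $R$ large hold the iteration near $g_0$. We therefore draw $g_0$ from $\omega$, independently of the data. Exceptional sets below are measured by outer measure.

**Theorem 5.1.** *Let $F$ be a normal scale mixture and let $p\ge5$.*

*(a) If (4) holds, there is an $a>0$, depending only on $F$ and $\rho$, such that*

$$
\lim_{\varepsilon\to0}\ \sup_{G:\,d(G,F)\le\varepsilon}\ 
\omega\{g_0:\theta(g_t)>\varepsilon^a\text{ for some }t\ge\log(1/\varepsilon)\}=0.
$$

*(b) Suppose in addition that $\psi$ is absolutely continuous. For every $\delta>0$ there is a weak neighborhood of $F$ in which every $G$ satisfies*

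$$
\omega\{g_0:\limsup_t\theta(g_t)>\delta\}<\delta.
$$

*(c) If (4) fails, then for all $\varepsilon,\delta>0$ there is a $G$ with $d(G,F)\le\varepsilon$ such that $\theta(g_t)>\pi/2-\delta$ for every $g_0$ and every $t\ge1$.*

*For bounded $\rho$, parts (a) and (b) also hold when $p=4$. Part (c) holds for all $p\ge2$.*

Part (b) is a weak continuity property of the kind that underlies Hampel's [6] qualitative robustness. Empirical distributions converge weakly almost surely, and altering $\varepsilon n$ observations moves them by at most $\varepsilon$ in the Prokhorov metric. This gives the following result for samples.

**Corollary 5.1.** *Under the assumptions of (b), let $x_1,x_2,\dots$ be independent with law $F$. For every $\delta>0$ there is an $\varepsilon>0$ such that the following holds almost surely for all large $n$. However at most $\varepsilon n$ of the first $n$ observations are replaced, $\limsup_t\theta(g_t)\le\delta$ for all starts outside a set of measure less than $\delta$.*

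The proof of the theorem, given in the Appendix, rests on the next lemma. For a matrix-valued function $U$ on $\mathbb S$, let $\|U\|_{BV}$ be its $L^1(\omega)$ norm plus the total variation of its distributional gradient. Put $W_x(g)=\psi\{z(g,x)\}xx^T$.

**Lemma 5.1.** *Suppose that $p\ge5$ and (4) holds, or that $p=4$ and $\rho$ is bounded. Then $\sup_x\|W_x\|_{BV}<\infty$. If $\psi$ is absolutely continuous, $x\mapsto W_x$ is also continuous in this norm.*

*Proof.* Write $\psi(z)=\int 1\{z<\eta\}\,\pi(d\eta)$ with $\pi$ a probability measure. Let $x\ne0$, $Z=\|x\|^2/2$ and $k=(p-2)/2$.

The set $\{g:z(g,x)<\eta\}$ is the whole sphere if $\eta>Z$. Otherwise it consists of two caps of angular radius $\arcsin\sqrt{\eta/Z}$, whose measure and perimeter are at most $C(\eta/Z)^k$. Hence

$$
\|W_x\|_{BV}\le CZ\int\min\{1,(\eta/Z)^k\}\,\pi(d\eta)
=CkZ^{1-k}\int_0^Z\eta^{k-1}\psi(\eta)\,d\eta .
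$$

The right-hand side is at most $CkK/(k-1)$ if $k>1$, and equals $C\rho(Z)$ if $k=1$.

For any absolutely continuous $\chi$, the same decomposition into caps gives

$$
\|\chi\{z(\cdot,x)\}\|_{BV}\le C\Big(|\chi(0)|+\int_0^Z|\chi'|\Big).
$$

Approximate $\psi$ in the norm on the right by continuously differentiable functions. This exhibits $x\mapsto W_x$ as a locally uniform limit of continuous maps. $\square$

Some restriction on the dimension is necessary.

**Proposition 5.1.** *Let $F$ be normal and $p=2$. For every $\rho$ and every $\varepsilon>0$, there is a $G$ with $d(G,F)\le\varepsilon$ such that, for at least half of all starts, $\theta(g_t)\ge\pi/5$ for all $t$.*

This too is proved in the Appendix. We have not settled the sufficiency of (4) for $p=3$, or for $p=4$ with unbounded $\rho$. Nor do we determine the best exponent $a$. Estimators of other types attain a contamination error of order $\varepsilon$ (Chen, Gao and Ren [3]).

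## 6. RELATION TO THE EXACT MINIMIZER

We return to (1), with $g$ and $\mu$ estimated jointly. Here $p\ge2$ is arbitrary and $f>0$ need not be monotone. If $\rho$ is unbounded, we assume that $F$ and the contaminating law $H$ have finite second moments.

Let $B(\varepsilon)$ be the supremum of $\theta(g)$ over all $H$ and all minimizers $(g,\mu)$ of $L_{(1-\varepsilon)F+\varepsilon H}$. Define

$$
\Phi(\nu)=\inf_{u\in\mathbb R^{p-1}}E\rho\Big\{\tfrac12\sum_{l=1}^{p-1}\nu_l(y_l-u_l)^2\Big\},\qquad \Phi_0=\Phi(\lambda_2,\dots,\lambda_p),
$$

$$
\ell(\theta)=\Phi\{\lambda_2+(\lambda_1-\lambda_2)\sin^2\theta,\lambda_3,\dots,\lambda_p\}-\Phi_0 .
$$

**Theorem 6.1.** *The function $\ell$ is continuous and strictly increasing on $[0,\pi/2]$, and for $0<\varepsilon<1$,*

$$
B(\varepsilon)=\max\Big\{\theta\in[0,\pi/2]:\ \ell(\theta)\le\frac{\varepsilon}{1-\varepsilon}\,\rho(\infty)\Big\}.
$$

*Thus $B(\varepsilon)\to0$ as $\varepsilon\to0$ if $\rho$ is bounded, and $B(\varepsilon)=\pi/2$ for every $\varepsilon>0$ otherwise.*

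The comparison of objective values follows Martin, Yohai and Zamar [12] and Zamar [14]. The additional step is to find the least favorable direction when the residual is a vector.

*Proof.* As an infimum of concave non-decreasing functions, $\Phi$ is concave and non-decreasing, and hence continuous on the open orthant. It is also symmetric.

The expectation defining $\Phi$ is smaller than $\rho(\infty)$ and tends to $\rho(\infty)$ as $\|u\|\to\infty$, so the infimum is attained. At a minimizing $u$, lowering a coordinate of $\nu$ strictly lowers the expectation, because $f>0$ and $\rho$ increases strictly near zero. Thus $\ell$ is strictly increasing.

By (7), $\min_\mu L_F(g,\mu)=\Phi(\nu)$. Put $\lambda=(\lambda_2,\dots,\lambda_p)$, and let $\lambda^{(l)}$ be $\lambda$ with $(\lambda_1-\lambda_2)\sin^2\theta(g)$ added to its $l$th entry. By (6), $\nu$ dominates a convex combination of the $\lambda^{(l)}$ coordinatewise. Each $\lambda^{(l)}$ is in turn a convex combination of $\lambda^{(1)}$ and the vector obtained from $\lambda^{(1)}$ by exchanging entries $1$ and $l$. Therefore

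$$
\min_\mu L_F(g,\mu)\ge\Phi_0+\ell\{\theta(g)\}, \tag{10}
$$

with equality for $g$ in the plane of $\gamma_1$ and $\gamma_2$.

Compare a minimizer under contamination with an optimal line for $F$. By (10), $(1-\varepsilon)\ell\{\theta(g)\}\le\varepsilon\rho(\infty)$. This is the upper bound for $B(\varepsilon)$.

Conversely, suppose $(1-\varepsilon)\ell(\theta)<\varepsilon\rho(\infty)$. Let $\Lambda$ be a best line for $F$ among those with direction $\gamma_1\cos\theta+\gamma_2\sin\theta$. Let $H$ be uniform on a segment of $\Lambda$ of length $2R$. The contaminated loss of $\Lambda$ is $(1-\varepsilon)\{\Phi_0+\ell(\theta)\}$.

A line at an angle of at least $\delta$ to $\Lambda$ comes within distance $s$ of at most a fraction $s/(R\sin\delta)$ of the segment. Its loss is thus at least

$$
(1-\varepsilon)\Phi_0+\varepsilon\rho(s^2/2)\{1-s/(R\sin\delta)\}.
$$

This exceeds the loss of $\Lambda$ if first $s$ and then $R$ is taken large. Minimizers exist, since the loss is continuous, is smaller than $\rho(\infty)$, and tends to $\rho(\infty)$ as the line recedes. They all make an angle less than $\delta$ with $\Lambda$. Hence $B(\varepsilon)\ge\theta$, and the continuity and strict monotonicity of $\ell$ complete the proof. $\square$

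At a normal model with $p\ge5$, the examples of Section 2 therefore behave as follows, although all of them satisfy (3).

| Loss | Exact minimizer | Randomly started iteration |
|---|---|---|
| bounded | robust | robust |
| $\log(1+z)$ | breaks down at every $\varepsilon>0$ | robust |
| $2(\sqrt{1+z}-1)$ | breaks down at every $\varepsilon>0$ | breaks down at every $\varepsilon>0$ |

## APPENDIX

### Proof of Fisher Consistency

We prove Theorem 4.1. Fix $g\in\mathbb S_+$, and let $\kappa$ be the largest eigenvalue of $S=S_F(g)/w_0$. By (8) and Proposition 3.1, $h_1\Sigma\preceq S\preceq\Sigma$. Since $\gamma_1\notin g^\perp$, we have $\nu_1<\lambda_1$, and so

$$
\lambda_1\ge\kappa\ge h_1\lambda_1>m_1=\max_lm_l. \tag{11}
$$

The compression of $S$ to $g^\perp$ has eigenvalues $m_l$, so $\kappa$ is simple by interlacing. Put $\tau_l=m_l/(\kappa-m_l)$. Solving the eigenvector equation shows that $A(g)=\tilde g/\|\tilde g\|$, where

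$$
\tilde g=g+\sum_l\tau_lb_le_l,\qquad \sum_l\tau_lb_l^2=1-\sigma/\kappa. \tag{12}
$$

We now express $\tilde g$ in the eigenbasis of $\Sigma$. Fix $i$, and write $\alpha_i=\gamma_i^Tg$ and $c_l=\gamma_i^Te_l$. By (8), the equation $\Sigma\gamma_i=\lambda_i\gamma_i$ gives

$$
(\lambda_i-\nu_l)c_l=\nu_lb_l\alpha_i,\qquad \sum_lb_lc_l=\alpha_i(1-\sigma/\lambda_i).
$$

Let $\tau$ be any number such that $\tau_l=\tau$ whenever $\nu_l=\lambda_i$. Writing $\tau_l=\tau+(\tau_l-\tau)$, we obtain $\gamma_i^T\tilde g=\phi_i\alpha_i$ with

$$
\phi_i=1+\tau\Big(1-\frac\sigma{\lambda_i}\Big)+\sum_{l:\,\nu_l\ne\lambda_i}\nu_lb_l^2\,\frac{\tau_l-\tau}{\lambda_i-\nu_l}. \tag{13}
$$

For $i=1$, every $\tau$ is allowed and gives the same value, since $\alpha_1\neq0$. The choice $\tau=0$ shows that $\phi_1\ge1$, so $A(g)\in\mathbb S_+$.

Next fix $j\ge2$, so that $\lambda_j\le\nu_1$. Let $m(\cdot)$ interpolate the points $(0,0)$ and $(\nu_l,m_l)$ linearly. By Proposition 3.1, $m(\nu)$ is well defined and non-decreasing. The ratio $m(\nu)/\nu$ is non-increasing, because it is monotone on each linear piece and its values at the nodes are ordered. Put

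$$
\bar m=m(\lambda_j),\qquad \bar h=\bar m/\lambda_j\in[h,1],\qquad \tau=\bar m/(\kappa-\bar m).
$$

For $\nu_l\ne\lambda_j$, the two monotonicity properties give

$$
0\le\frac{m_l-\bar m}{\nu_l-\lambda_j}=h_l+\lambda_j\frac{h_l-\bar h}{\nu_l-\lambda_j}\le h_l.
$$

Since $\tau_l-\tau=\kappa(m_l-\bar m)/\{(\kappa-m_l)(\kappa-\bar m)\}$, it follows that

$$
0\le\nu_l\,\frac{\tau_l-\tau}{\nu_l-\lambda_j}\le\frac{\kappa\tau_l}{\kappa-\bar m}. \tag{14}
$$

For $i=j$, the first two terms of (13) add up to $(\kappa-\sigma\bar h)/(\kappa-\bar m)$. Hence (12) and (14) yield

$$
0\le\frac{\sigma(1-\bar h)}{\kappa-\bar m}\le\phi_j\le\frac{\kappa-\sigma\bar h}{\kappa-\bar m}.
$$

Using the same $\tau$ for $i=1$, we also get

$$
\phi_1-\phi_j=\tau\sigma\Big(\frac1{\lambda_j}-\frac1{\lambda_1}\Big)
+\sum_{l:\,\nu_l\ne\lambda_j}\nu_lb_l^2\,\frac{\tau_l-\tau}{\nu_l-\lambda_j}\,\frac{\lambda_1-\lambda_j}{\lambda_1-\nu_l}
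\ge\frac{\sigma\bar h(1-\lambda_j/\lambda_1)}{\kappa-\bar m}.
$$

Put $s=\sigma\bar h/\kappa\in(0,1]$. The last two displays imply

$$
0\le\frac{\phi_j}{\phi_1}\le\frac{1-s}{1-s\lambda_j/\lambda_1}\le1. \tag{15}
$$

Thus no step increases $\tan\theta$. Moreover, $S\preceq\Sigma$ gives $A(g)^T\Sigma^{-1}A(g)\le1/\kappa$. The value of $\sigma$ at $A(g)$ is therefore at least $\kappa\ge h\lambda_1$. From the second step on we have $s\ge h^2$ by (11), and the ratio in (15) is at most $q$. $\square$

### Derivation of the Influence Function

We prove Theorem 4.2. By Lemma 3.1, $\mu=\mu(G)=O(\varepsilon)$. The continuity noted in Section 3 shows that $S_{\bar G}\to S_F$ uniformly on $\mathbb S$. By Theorem 4.1, the iteration therefore enters any given neighborhood of $\gamma_1$ once $\varepsilon$ is small.

Near $\gamma_1$, use the coordinates $\xi_j=\gamma_j^Tg$, $j\ge2$. Let $X\sim F$, and put

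$$
Q=I-gg^T,\qquad r=Q(X-\mu),\qquad b=\sum_l b_le_l.
$$

By (7) and the symmetry in $y_0$, with $\psi=\psi(\|r\|^2/2)$,

$$
E[\psi\,r\,g^T(X-\mu)]=E[\psi\,rr^T]\,b+(b-g)^T\mu\;E[\psi\,r].
$$

As $(\xi,\varepsilon)\to0$ we have $E[\psi r]\to0$, so the last term is $o(\varepsilon)$. Also

$$
\frac{E[\psi rr^T]}{E\psi}\to\sum_{j\ge2}\lambda_j^*\gamma_j\gamma_j^T,\qquad 
b=-\sum_{j\ge2}\frac{\lambda_1-\lambda_j}{\lambda_j}\,\xi_j\gamma_j+O(\|\xi\|^2).
$$

Let $S=S_{\bar G}(g)/E\psi$, with largest eigenvalue $\kappa$. Then $S\to\sum_j\lambda_j^*\gamma_j\gamma_j^T$, and

$$
QSg=\sum_{j\ge2}\Big\{-\frac{\lambda_j^*(\lambda_1-\lambda_j)}{\lambda_j}\,\xi_j+\varepsilon\tilde\psi(x)a_1(x)a_j(x)\Big\}\gamma_j+o(\|\xi\|+\varepsilon).
$$

The next iterate is proportional to $g+(\kappa I-QSQ)^{-1}QSg$. Its coordinates are

$$
\xi_j'=q_j\xi_j+\varepsilon\,\frac{\tilde\psi(x)a_1(x)a_j(x)}{\lambda_1^*-\lambda_j^*}+o(\|\xi\|+\varepsilon),\qquad 
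q_j=1-\frac{\lambda_j^*(\lambda_1-\lambda_j)}{\lambda_j(\lambda_1^*-\lambda_j^*)}. \tag{16}
$$

Proposition 3.1 at $g=\gamma_1$ gives $0<\lambda_j^*/\lambda_j\le\lambda_1^*/\lambda_1$. Hence $0\le q_j<1$, and $q_j>0$ unless $\rho(z)\equiv z$.

By (16), a small fixed ball is invariant for small $\varepsilon$, and $\limsup_t\|\xi(g_t)\|=O(\varepsilon)$. The remainder is then eventually $o(\varepsilon)$. Consequently $\xi(g_t)$ eventually stays within $o(\varepsilon)$ of the fixed point of the affine part of (16). That point has coordinates $\varepsilon\gamma_j^T\mathrm{IF}(x)$. $\square$

### Proof of the Robustness Criterion

We prove Theorem 5.1. In Steps 1–4 the hypotheses of Lemma 5.1 are in force, so the results of Sections 3 and 4 apply.

**Step 1: Reduction.** Put $M=2K\log(1/\varepsilon)$ and $J_G^M(g)=E_G\min\{D(g,x),M\}$. We shall prove the limit in (a) with the supremum taken over all $G$ satisfying

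$$
\|S_{\bar G}-S_F\|_{BV}\le\varepsilon,\qquad \sup_g|J^M_{\bar G}(g)-J_F^M(g)|\le\varepsilon M. \tag{17}
$$

This implies (a). Indeed, by Lemmas 3.1 and 5.1, $d(G,F)\le\varepsilon$ gives (17) with $C\varepsilon$ in place of $\varepsilon$, and the constant is absorbed by decreasing $a$.

It also implies (b). If $G_n\to F$ weakly, then the medians converge and $\bar G_n\to F$ weakly. Realize this convergence as $X_n\to X$ almost surely. By Lemma 5.1 and dominated convergence,

$$
\|S_{\bar G_n}-S_F\|_{BV}\le E\|W_{X_n}-W_X\|_{BV}\to0.
$$

In the same way $J^M_{\bar G_n}\to J^M_F$ uniformly. So, for each fixed $\varepsilon$, (17) holds throughout a weak neighborhood of $F$.

By symmetry, it is enough to consider starts in $\mathbb S_+$.

**Step 2: Almost every clean orbit is regular.** We first show that $S_F$ is real analytic. Locally choose an orthogonal matrix $O(g)$, analytic in $g$, with first column $g$. Let $s$ be the mixing scalar and $x_{(2)}=(x_2,\dots,x_p)$. Up to a constant factor, $O^TS_FO$ is the value at $P=O^T\Sigma^{-1}O$ of

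$$
E_s\int\psi(\|x_{(2)}\|^2/2)\,xx^T\,s^{-p}\exp\{-x^TPx/(2s^2)\}\,dx .
$$

For complex symmetric $P$ with $\operatorname{Re}P\succeq cI$, the integrand is bounded by

$$
2K\,\frac{\|x\|^2}{\|x_{(2)}\|^2}\,s^{-p}\exp\{-c\|x\|^2/(2s^2)\}.
$$

The integral of this bound is finite for $p\ge4$ and does not depend on $s$. The expression is therefore holomorphic in $P$.

Since the largest eigenvalue is simple, $A$ is analytic on the connected set $\mathbb S_+$. By (16), its Jacobian determinant at the fixed point $\gamma_1$ is $\prod_j q_j>0$. Each iterate $A^t$ thus has an analytic Jacobian determinant which is not identically zero, and so vanishes only on a null set. It follows that almost every orbit stays in the open set $\mathcal R$ where $A$ is a local diffeomorphism.

Fix a closed cap $N_*\subset\mathcal R$ centered at $\gamma_1$. Given $\delta>0$, choose a compact set $\Omega$ of starts whose orbits stay in $\mathcal R$, with $\omega(\mathbb S_+\setminus\Omega)<\delta$. By Theorem 4.1 there is a $t_0$ such that, for $t\ge t_0$, the set $A^t(\Omega)$ lies in the concentric cap of half the radius. Put $N_t=N_*$ for these $t$. For $t<t_0$, let $N_t\subset\mathcal R$ be a compact neighborhood of $A^t(\Omega)$.

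**Step 3: Most contaminated orbits approach $\gamma_1$.** We use the Lipschitz approximation theorem for functions of bounded variation (Ambrosio, Fusco and Pallara [1, Theorem 5.34]). It states that, for every $\eta>0$, a function $U\in BV(\mathbb R^k)$ agrees with an $\eta$-Lipschitz function outside a set of measure at most $C_k\|U\|_{BV}/\eta$. A finite partition of unity transfers this to $\mathbb S$.

Apply the theorem and Markov's inequality to $U=S_{\bar G}-S_F$. By (17), there is a Borel set $\mathcal B$ with $\omega(\mathcal B)\le C\sqrt\varepsilon$, outside which $U$ is finite, bounded by $\sqrt\varepsilon$, and $\sqrt\varepsilon$-Lipschitz.

Let $A_G$ denote one step of (5). We claim that for each compact $N\subset\mathcal R$ there is a constant $L(N)\ge2$, independent of $G$ and $\varepsilon$, such that for small $\varepsilon$:

1. $A$ is $L(N)$-Lipschitz on $N$;
2. $A_G$ is uniquely defined on $N\setminus\mathcal B$, and $\|A_G-A\|\le L(N)\sqrt\varepsilon$ there;
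3. $\omega\{g\in N\setminus\mathcal B:A_G(g)\in Y\}\le L(N)\,\omega(Y)$ for every Borel set $Y$.

The first property follows from the smoothness of $A$. For the others, observe that the leading eigenvector of $S_F(g)+V$, minus $A(g)$, is a smooth function of $(g,V)$ near $N\times\{0\}$. It vanishes at $V=0$, so both it and its derivative in $g$ are $O(\|V\|)$. This gives the second property.

Now cover $N$ by finitely many small caps on each of which $\|A(g)-A(g')\|\ge2c_N\|g-g'\|$. On each cap, outside $\mathcal B$, the map $A_G-A$ has Lipschitz constant $O(\sqrt\varepsilon)$. Hence $\|A_G(g)-A_G(g')\|\ge c_N\|g-g'\|$ there. The inverse on each piece multiplies $(p-1)$-dimensional Hausdorff measure by at most $c_N^{1-p}$, which gives the third property.

Put $L_t=L(N_t)$ and $L=L(N_*)$. The constant $L$ does not depend on $\delta$. With

$$
T=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log L}\Big\rfloor\le\log(1/\varepsilon),
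$$

we have $\prod_{t<T}L_t\le C_\delta\varepsilon^{-1/4}$.

Let $g_0\in\Omega$ and $\Delta_t=\|g_t-A^t(g_0)\|$. As long as $g_t\in N_t\setminus\mathcal B$, we have $\Delta_{t+1}\le L_t(\Delta_t+\sqrt\varepsilon)$. By induction, if $t\le T$ and $g_0,\dots,g_{t-1}\notin\mathcal B$, then

$$
\Delta_t\le2\sqrt\varepsilon\prod_{i<t}L_i\le2C_\delta\varepsilon^{1/4}.
$$

In particular $g_t\in N_t$ when $\varepsilon$ is small, which keeps the induction going.

By the third property, the starts in $\Omega$ whose first visit to $\mathcal B$ occurs at time $t<T$ have measure at most $\omega(\mathcal B)\prod_{i<t}L_i$. The sum of these measures is $O_\delta(\varepsilon^{1/4})$.

For every other start in $\Omega$, Theorem 4.1 gives $\theta(g_T)=O_\delta(q^T+\varepsilon^{1/4})$. Choose $0<a<1/8$, depending only on $q$ and $L$, such that $q^T=o(\varepsilon^{2a})$. For small $\varepsilon$ these starts satisfy

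$$
\theta(g_T)\le\varepsilon^{2a}. \tag{18}
$$

**Step 4: Such orbits never leave.** Join $g_t$ to $g_{t+1}$ by the shorter great-circle arc, which has length at most $\pi/2$. If the two points differ, the arc ends at a leading eigenvector of $S_{\bar G}(g_t)$, so the quadratic form of that matrix is non-decreasing along it. By (9), the iterates from time $T$ on lie on a continuous path on which $J_{\bar G}\ge J_{\bar G}(g_T)$. We construct a barrier that this path cannot cross.

Integrating $\psi(z)\le K/z$ gives $D(g,x)\le2K\log\{1/\sin\angle(g,x)\}$ for $x\ne0$, and $D(g,0)=0$. Therefore

$$
\{D(g,x)-M\}^+\le2K\log^+\frac{\varepsilon}{\sin\angle(g,x)}. \tag{19}
$$

If $\theta(g)=\vartheta$, then $\angle(g,x)\ge|\vartheta-\angle(\gamma_1,x)|$. Also

$$
\int_{-\pi/2}^{\pi/2}\log^+\frac{\varepsilon}{|\sin u|}\,du\le\pi\varepsilon .
$$

Insert the bound on the angle in (19), integrate with respect to $\bar G$, and average over $\vartheta\in[\varepsilon^a/2,\varepsilon^a]$. Whatever $G$ is, some $\vartheta$ in this interval satisfies

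$$
\sup_{\theta(g)=\vartheta}E_{\bar G}\{D(g,x)-M\}^+\le4\pi K\varepsilon^{1-a}.
$$

By (17) and Proposition 3.2, every $g$ with $\theta(g)=\vartheta$ then has

$$
J_{\bar G}(g)\le J_F(\gamma_1)-c\varepsilon^{2a}+\varepsilon M+4\pi K\varepsilon^{1-a}. \tag{20}
$$

On the other hand, (19) gives $J_F-J_F^M\le2K\varepsilon\,E_F\{1/\sin\angle(g,x)\}\le C\varepsilon$. Hence (17), (18) and Proposition 3.2 yield

$$
J_{\bar G}(g_T)\ge J_F(\gamma_1)-C\varepsilon^{4a}-C\varepsilon-\varepsilon M. \tag{21}
$$

Since $a<1/8$, the right-hand side of (21) exceeds that of (20) for small $\varepsilon$. The path starts with $\theta<\vartheta$ and cannot meet $\{\theta=\vartheta\}$. Thus $\theta(g_t)<\varepsilon^a$ for all $t\ge T$.

The excluded starts in the two hemispheres have total measure at most $2\delta+O_\delta(\varepsilon^{1/4})$, uniformly over all $G$ satisfying (17). As $\delta$ is arbitrary, (a) and (b) follow.

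**Step 5: Necessity.** Suppose (4) fails, and assume $\varepsilon<1$. Let $F_0$ be $F$ conditioned on a centered ball so large that $d(F_0,F)\le\varepsilon/2$. Put

$$
G=(1-\varepsilon/2)F_0+(\varepsilon/4)(\delta_{R\gamma_2}+\delta_{-R\gamma_2}).
$$

Then $d(G,F)\le\varepsilon$ and $\mu(G)=0$. The matrix $S_G(g)$ is the sum of a matrix bounded uniformly in $g$ and $R$, and a multiple of $\gamma_2\gamma_2^T$. The multiplier is at least $(\varepsilon/2)R^2\psi(R^2/2)$, which tends to infinity along a sequence of values of $R$. Along that sequence the leading eigenvector tends to $\pm\gamma_2$, uniformly in $g$. This proves (c). $\square$

### Failure in the Plane

We prove Proposition 5.1. By Theorem 5.1(c) we may assume (4). Let $H_R$ be uniform on the circle of radius $R$. Let $H'$ be uniform on the four points $R'(\pm\gamma_1\pm\gamma_2)/\sqrt2$. For $\varepsilon<1$ put

$$
G=(1-\varepsilon)F+(\varepsilon/2)(H_R+H'),
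$$

so that $\mu(G)=0$. Write $g=\gamma_1\cos u+\gamma_2\sin u$ and $e=dg/du$.

The matrix $S_{H_R}(g)$ is diagonal in the basis $(g,e)$. Its second entry is at most $2K$. Its first entry is at least $cR$ for large $R$, because an arc of probability of order $1/R$ has weight bounded below.

Choose $s>0$ with $\psi(2s^2)>0$, and let $I=[\pi/4-2s/R',\,\pi/4-s/R']$. For $u\in I$, the two atoms on the nearby diagonal contribute at least $c\varepsilon R'$ to $e^TS_G(g)g$. All other contributions to this entry are bounded independently of $R$ and $R'$. Fix $R'$ so large that the entry is positive on $I$ and $\min I\ge\pi/5$.

Now take $R$ so large that every step of (5) changes $u$ by less than the length of $I$. A step from $I$ increases $u$, so no orbit crosses $I$ downwards. By reflection symmetry the arc $[\min I,\pi-\min I]$ is invariant, and so is its antipodal arc. Together they carry more than half of the measure $\omega$. $\square$
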